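# The Coupling Threshold for Bilinearly Coupled Nonconvex-Nonconcave Minimax Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Strong bilinear coupling can make a nonconvex-nonconcave minimax problem easy, because a linear change of variable then restores concavity. We ask how weak the coupling may become before every algorithm fails. The answer is exactly the point at which this change of variable, applied to either player, stops working. For every coupling matrix, the cost of finding an $\varepsilon$-stationary point is governed by the number of singular values in the window $(\Theta(\varepsilon^2),\ \tau_--\Theta(\varepsilon))$, where $\tau_-$ is explicit in the curvature bounds. If the window is empty, polynomially many gradient queries suffice in any dimension. If it contains $k$ singular values, every randomized algorithm needs $e^{\Omega(k)}$ queries, and at fixed accuracy $e^{O(k)}$ suffice. Above $\tau_-$, a second explicit threshold separates complexity $\Theta(\varepsilon^{-2})$ from exponential convergence.**

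## I. INTRODUCTION

Saddle flow dynamics may cycle on nonconvex-nonconcave functions, but a strong interaction between the players can compensate for the missing curvature. Liu, Mallada, Li, and You [1] exploit this for $L(x,y)=f(x)+y^TAx-g(y)$, where the Hessians of $f$ and $g$ have spectra in $[-m_f,l_f]$ and $[-m_g,l_g]$. They substitute $u=x+\alpha A^Ty$, which for a suitable $\alpha$ gives strong concavity in $y$ once $AA^T\succ l_fm_gI$. With a proximal step and three further conditions, their flow converges exponentially.

Several other sufficient conditions are known. Abernethy, Lai, and Wibisono [2] obtain linear convergence for "sufficiently bilinear" objectives. Grimmer et al. [3] analyze proximal methods under interaction dominance. Over the present class, its one-sided form requires $AA^T\succ(l_f+\eta)m_gI$ or the mirror inequality, where the proximal parameter $\eta$ exceeds the weak convexity modulus. Gramlich, Ebenbauer, and Scherer [4] characterize the Hessian intervals that force a unique stationary point and prove linear convergence for them. Kovalev and Borodich [5] characterize linear convergence when $f$ and $g$ are convex. These results leave open whether another method could handle much weaker nonconvex coupling in polynomially many steps.

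General minimax problems, on the other hand, are hard. This was proved for joint constraints in [6] and for product constraints in [7], [8]. PPAD-hardness holds even for quadratics on a cube [9]. The query bound in [8] is $2^{d^{\Omega(1)}}$ in dimension $d$, at inverse polynomial accuracy. These results do not locate the coupling strength at which hardness begins.

This paper shows that the easy and hard regimes meet at
$$\tau_-=\sqrt{\min\{l_fm_g,\ m_fl_g\}}.$$
The concavity condition of [1], together with its mirror image, is therefore a limit for all algorithms. Specifically:

(i) We identify, for each individual matrix $A$, the singular values that cause hardness. Both ends of this window are determined up to a constant factor in $\varepsilon$.

(ii) We prove that at fixed accuracy the complexity is exponential in their number and otherwise independent of the dimension. The key step embeds an arbitrarily coupled problem in the bilinear class, with a loss that is only linear in the distance to $\tau_-$.

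(iii) Above the threshold, we show that the change of variable alone yields a convergent saddle flow. Its $\varepsilon^{-2}$ complexity is optimal until a second threshold $\tau_+$ is reached.

*Notation:* Norms are Euclidean or operator norms. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Unless stated otherwise, $c$, $C$, and implied constants are positive and depend only on $m_f,l_f,m_g,l_g$ and an upper bound $\bar\sigma$ on $\|A\|$. They never depend on a dimension. We fix a nonincreasing $\mathcal C^\infty$ function $\beta$ that equals $1$ on $(-\infty,0]$, is positive on $(0,1)$, and vanishes on $[1,\infty)$.

## II. PROBLEM AND RESULT

### A. Problem Statement

Let $A\in\mathbb R^{m\times n}$ be known, with $\|A\|\le\bar\sigma$, and consider
$$L(x,y)=f(x)+y^TAx-g(y).\tag{1}$$

**Assumption 1.** *The functions $f,g$ are $\mathcal C^2$ with $|f|,|g|\le1$. For given $m_f,l_f,m_g,l_g>0$,*
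$$-m_fI\preceq\nabla^2f\preceq l_fI,\qquad -m_gI\preceq\nabla^2g\preceq l_gI.$$

The curvature bounds are those of [1, Assumption 3]. The bound on values plays the role of the initial gap in nonconvex minimization, and any other finite bound reduces to it by rescaling. The descent lemma gives $\|\nabla f\|^2\le4l_f$ and $\|\nabla g\|^2\le4l_g$.

**Definition 1** (Query Complexity)**.** *A query at $(x,y)$ returns $f(x),\nabla f(x),g(y),\nabla g(y)$. We write $Q(A,\varepsilon)$ for the least number of queries with which a randomized algorithm outputs a point with $\|\nabla L\|\le\varepsilon$, with probability at least $2/3$, for all $f,g$ satisfying Assumption 1.*

Replacing $(f,g,A)$ by $(g,f,-A^T)$ exchanges the players and changes the sign of $L$. We may thus assume $l_fm_g\le m_fl_g$, and set
$$\tau_-:=\sqrt{l_fm_g},\qquad\tau_+:=\sqrt{m_fl_g}.$$
Counting with multiplicity, define
$$k(\varepsilon):=\#\{\text{singular values }\sigma\text{ of }A:\ \varepsilon^2<\sigma<\tau_--\varepsilon\}.$$

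### B. Algorithm

All our algorithms use the change of variable of [1] with $\alpha=1/l_f$:
$$u=x+A^Ty/l_f,\qquad\bar L(u,y):=L(u-A^Ty/l_f,\ y).\tag{2}$$
The norms of $\nabla L$ and $\nabla\bar L$ agree up to constant factors. Above the threshold we run
$$\dot u=-\nabla_u\bar L,\qquad\dot y=\gamma\nabla_y\bar L.\tag{3}$$
This is the saddle flow in the coordinates of [1] with $B=\gamma^{-1/2}I$ and no proximal step. For general $A$, we maximize over the strongly coupled part of $y$ and run gradient descent on the other variables, starting from a grid in the weakly coupled part.

### C. Main Result

**Theorem 1** (Coupling Threshold)**.** *There is a constant $C$ such that the following hold for every $A$ with $\|A\|\le\bar\sigma$ and every $0<\varepsilon\le1/2$.*

1) *A deterministic algorithm achieves*
$$Q(A,\varepsilon)\le C\varepsilon^{-5/2}\log(1/\varepsilon)\,\exp\!\big(Ck(\varepsilon/C)/\varepsilon^2\big).$$

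2) *If $k(C\varepsilon)\ge C$, then*
$$Q(A,\varepsilon)\ge\exp\!\big(k(C\varepsilon)/C\big).$$

The next theorem describes the region above $\tau_-$. Its constants may also depend on $\sigma$.

**Theorem 2** (Above the Threshold)**.** *Let $A$ be square with smallest singular value $\sigma>\tau_-$.*

1) *For a suitable $\gamma$, we have $\nabla L\to0$ along (3). The Euler discretization with a suitable constant step, started at the origin, finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ queries.*

2) *If $\sigma>\tau_+$, the stationary point is unique, and the same iteration needs $O(\log(1/\varepsilon))$ queries.*

3) *If $\sigma<\tau_+$, then $Q(\sigma I_n,\varepsilon)\ge c\varepsilon^{-2}$ for all small $\varepsilon$ and all $n\ge n_0(\varepsilon)$.*

Uniqueness and a linear rate for $\sigma>\tau_+$ also follow from [4]. We include part 2 to complete the picture.

**Corollary 3.** *For $A=\sigma I_n$, small $\varepsilon$, and large $n$, the complexity is as follows.*

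| Coupling | $Q(\sigma I_n,\varepsilon)$ |
|---|---|
| $\sigma>\tau_+$ | $O(\log(1/\varepsilon))$ |
| $\tau_-<\sigma<\tau_+$ | $\Theta(\varepsilon^{-2})$ |
| $\sigma=\tau_-$ | $O(\varepsilon^{-5/2}\log(1/\varepsilon))$ |
| $0<\sigma<\tau_-$ | $e^{\Theta(n)}$ for each fixed $\varepsilon\le\varepsilon_0(\sigma)$ |

**Remark 1.** If all four curvature bounds equal $1$, the thresholds coincide. The function $f(x)+\sigma y^Tx-g(y)$ then costs $O(\log(1/\varepsilon))$ queries for every $\sigma>1$, and $e^{\Omega(n)}$ queries at constant accuracy for every $0<\sigma<1$.

**Remark 2.** The lower bound in Theorem 1 also holds if $g$ is known and a query returns derivatives of all orders. Its instances have exact stationary points, as assumed in [1].

## III. ALGORITHM DEVELOPMENT AND ANALYSIS

### A. Change of Variable and Reduction

Expanding $\|u\|^2$ in (2) gives
$$\bar L=\Big[f(x)-\tfrac{l_f}2\|x\|^2\Big]-\Big[g(y)+\tfrac{m_g}2\|y\|^2\Big]+\tfrac{l_f}2\|u\|^2-\tfrac1{2l_f}\,y^T(AA^T-\tau_-^2I)y.\tag{4}$$
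The first two terms together are jointly concave in $(u,y)$.

Fix $\varepsilon\le\min\{1/2,\tau_-/4\}$, and suppose for now that $A$ has no singular value in $(0,\varepsilon^2]$. Split $y=(y_0,y_w,y_s)$ along the eigenspaces of $(AA^T)^{1/2}$ with eigenvalues $0$, in $(\varepsilon^2,\tau_--\varepsilon)$, and at least $\tau_--\varepsilon$, respectively. Then $y_w$ has dimension $k=k(\varepsilon)$. With $\zeta=(u,y_0,y_w)$ and $\lambda=(1+2\tau_-/l_f)\varepsilon$, define
$$L_\varepsilon(\zeta,y_s):=\bar L-\tfrac\lambda2\|y_s\|^2-\tfrac{\varepsilon^2}2\|y_w\|^2,\qquad\Phi(\zeta):=\max_{y_s}L_\varepsilon(\zeta,y_s).$$
Regularizing the concave variable is standard in nonconvex-concave optimization, where it leads to the exponent $5/2$ [10].

**Lemma 4.** *There is a constant $\ell$, independent of $\varepsilon$, such that:*

1) *$L_\varepsilon$ is $\varepsilon$-strongly concave in $y_s$, and both $L_\varepsilon$ and $\Phi$ are $\ell$-smooth.*

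2) *$\Phi\ge-2$ if $y_w=0$, and $\Phi\le2-\varepsilon^2\|y_w\|^2/2$ if $u=0$.*

3) *If $\|\nabla L_\varepsilon\|=O(\varepsilon)$ and $\|\zeta\|=O(1/\varepsilon)$, then $\|\nabla L\|=O(\varepsilon)$ and $\|(x,y)\|=O(1/\varepsilon)$.*

*Proof.* On the $y_s$ subspace, $\tau_-^2I-AA^T\preceq2\tau_-\varepsilon I$. By (4), the function
$$L_\varepsilon-\tfrac{l_f}2\|u\|^2-\tfrac{m_g}2\|(y_0,y_w)\|^2+\tfrac\varepsilon2\|y_s\|^2$$
is therefore jointly concave. This gives the strong concavity. Take $\ell\ge\max\{l_f,m_g\}$ to be a smoothness constant of $L_\varepsilon$. Then $\Phi-\frac\ell2\|\zeta\|^2$ is concave, being a partial maximum of a jointly concave function. Also, $\Phi+\frac\ell2\|\zeta\|^2$ is convex, being a maximum of convex functions. Hence $\Phi$ is $\ell$-smooth.

If $y_w=0$, choosing $y_s=0$ gives $\Phi\ge f-g\ge-2$. If $u=0$, then $y^TAx=-\|A^Ty\|^2/l_f\le0$. This proves part 2.

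Finally, $\nabla_uL_\varepsilon=\nabla f+A^Ty$, so the hypothesis of part 3 gives $\|A^Ty\|=O(1)$. Since $\|A^Ty\|\ge\tau_-\|y_s\|/2$, we get $\|y_s\|=O(1)$. Both regularizers then have gradient $O(\varepsilon)$. ∎

### B. Proof of Theorem 1, Part 1

It suffices to find an $O(\varepsilon)$-stationary point and then rescale $\varepsilon$. First replace all singular values in $(0,\varepsilon^2]$ by zero. At points of norm $O(1/\varepsilon)$ this changes $\nabla L$ by $O(\varepsilon)$. It is therefore enough to generate one point satisfying the hypothesis of Lemma 4, part 3. The algorithm returns the generated point with the smallest true gradient.

The maximizer defining $\Phi(\zeta)$ has norm $O((1+\|\zeta\|)/\varepsilon)$. Nesterov's accelerated method finds it to within $\delta\le\varepsilon$ using
$$O\Big(\varepsilon^{-1/2}\log\frac{2+\|\zeta\|}{\varepsilon\delta}\Big)\tag{5}$$
queries. By Danskin's theorem, this yields an estimate $\hat g$ of $\nabla\Phi(\zeta)$ with error at most $\ell\delta$. It also yields a point with $\|\nabla L_\varepsilon\|\le\|\nabla\Phi(\zeta)\|+\ell\delta$.

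A *run* consists of $T=\lceil\varepsilon^{-2}\rceil$ steps $\zeta\mapsto\zeta-\hat g/\ell$. Smoothness gives
$$\Phi(\zeta-\hat g/\ell)\le\Phi(\zeta)-\tfrac1{2\ell}\big(\|\nabla\Phi(\zeta)\|^2-\|\hat g-\nabla\Phi(\zeta)\|^2\big).\tag{6}$$

*Case $k=0$.* Make one run from the origin with $\delta=\varepsilon$. Here $\Phi\ge-2$ everywhere and $\Phi(0)\le2$, so (6) gives $\sum_{t<T}\|\nabla\Phi(\zeta_t)\|^2=O(1)$. Some iterate thus has gradient $O(\varepsilon)$. By the Cauchy–Schwarz inequality, all iterates have norm $O(1/\varepsilon)$. The cost is $O(\varepsilon^{-5/2}\log(1/\varepsilon))$.

*Case $k\ge1$.* We use the linking argument behind Rabinowitz's saddle point theorem [11]. Let
$$G(\zeta)=\zeta-\nabla\Phi(\zeta)/\ell,\qquad\mathcal B=\{\zeta:\ u=0,\ y_0=0,\ \|y_w\|\le3/\varepsilon\}.$$
On the boundary sphere of $\mathcal B$ we have $\Phi<-2$. This inequality persists along the polygonal path $\zeta,G\zeta,\dots,G^T\zeta$, so such a path never meets $\{y_w=0\}$. By homotopy invariance of the Brouwer degree, there is $\zeta^\circ\in\mathcal B$ for which $G^T\zeta^\circ$ has $y_w=0$. Lemma 4 and (6) give
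$$\sum_{t<T}\|\nabla\Phi(G^t\zeta^\circ)\|^2\le8\ell.$$
As before, some $G^t\zeta^\circ$ has gradient $O(\varepsilon)$ and norm $O(1/\varepsilon)$.

Set $\delta=\varepsilon2^{-T}$ and make one run from each point of a $\delta$-net of $\mathcal B$. Since $G$ is $2$-Lipschitz, the run starting nearest to $\zeta^\circ$ stays within $2^{t+1}\delta\le2\varepsilon$ of $G^t\zeta^\circ$. It therefore generates the required point.

The net needs at most $(1+6/(\varepsilon\delta))^k=\exp(O(k/\varepsilon^2))$ points. In every run $\|\zeta_t\|=O(2^t/\varepsilon)$, so by (5) each run costs a polynomial in $1/\varepsilon$. As $k\ge1$, this factor is absorbed in the exponential. ∎

### C. Proof of Theorem 2, Parts 1 and 2

By (4), $\bar L$ is $\mu$-strongly concave in $y$ with $\mu=(\sigma^2-\tau_-^2)/l_f$. Let $\Phi_0(u)=\max_y\bar L(u,y)$. As in Lemma 4, we may take both $\bar L$ and $\Phi_0$ to be $\ell$-smooth, and we have $\Phi_0\ge-2$ and $\Phi_0(0)\le2$. We use a Lyapunov function of the type found in [12]:
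$$V:=2\Phi_0-\bar L\ge-2,\qquad V(0,0)\le6.$$
The vector $e=\nabla\Phi_0-\nabla_u\bar L$ satisfies $\|e\|\le(\ell/\mu)\|\nabla_y\bar L\|$. With $\gamma=2\ell^2/\mu^2+1/2$, along (3),
$$\dot V=-\|\nabla_u\bar L\|^2-2e^T\nabla_u\bar L-\gamma\|\nabla_y\bar L\|^2\le-\tfrac12\|\nabla\bar L\|^2.$$
So $\|\nabla\bar L\|^2$ is integrable in time. Its derivative is $O(\|\nabla\bar L\|^2)$, and hence it tends to zero. Since $\nabla V$ is Lipschitz, the Euler iterates $w_t=(u_t,y_t)$ with a small constant step satisfy
$$V(w_{t+1})\le V(w_t)-c\|\nabla\bar L(w_t)\|^2.\tag{7}$$
Summing (7) proves part 1.

Now let $\sigma>\tau_+$. Brouwer's theorem, applied to the bounded map
$$(x,y)\mapsto(A^{-1}\nabla g(y),\,-A^{-T}\nabla f(x)),\tag{8}$$
gives a stationary point. Write it as $w_\star$ in the coordinates (2).

Consider the quadratic form of any average of Hessians of $L$. It is at most $-(\sigma^2/l_f-m_g)\|y\|^2$ at $(-A^Ty/l_f,\,y)$, and at least $(\sigma^2/l_g-m_f)\|x\|^2$ at $(x,\,Ax/l_g)$. By the Courant–Fischer theorem, it has $n$ eigenvalues below $-c$ and $n$ above $c$. Hence $\|\nabla\bar L(w)\|\ge c\|w-w_\star\|$, which gives uniqueness and $w_t\to w_\star$.

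Since $\nabla V(w_\star)=0$, inequality (7) yields
$$\sum_{s\ge t}\|\nabla\bar L(w_s)\|^2\le C\big(V(w_t)-V(w_\star)\big)\le C'\|\nabla\bar L(w_t)\|^2.$$
The tail sums on the left therefore decay geometrically. ∎

## IV. LOWER BOUNDS BELOW THE THRESHOLDS

### A. Embedding General Problems

Below $\tau_+$, admissible curvatures of $f$ and $g$ can cancel the coupling in a way that leaves a free minimizing variable. Below $\tau_-$, they can also leave a free maximizing variable. The next lemma makes this precise.

**Lemma 5** (Embedding)**.** *Let $J=\operatorname{diag}(I_{D_+},-I_{D_-})$ and $D=D_++D_-$. Put $\tau=\tau_-$ if $D_->0$, and $\tau=\tau_+$ otherwise. Suppose $A$ has at least $D$ singular values in $[\sigma_0,\sigma_1]$, where $\sigma_0>0$ and $\tau/2\le\sigma_1<\tau$. Fix $C_b\ge1$, on which the constants may depend.*

*Then there are functions $f_0,g$, a number $\kappa'$, and a linear map $\Pi:\mathbb R^n\to\mathbb R^D$ with the following property. For every $b\in\mathcal C^2(\mathbb R^D)$ with $|b|,\|\nabla b\|,\|\nabla^2b\|\le C_b$, the pair $f=f_0+\kappa'\,b\circ\Pi$ and $g$ satisfies Assumption 1, and for $0<\delta\le1$,*
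$$\|\nabla L(x,y)\|\le c\sqrt{\sigma_0}\,(\tau-\sigma_1)\,\delta\quad\Longrightarrow\quad\|J\Pi x+\nabla b(\Pi x)\|\le\delta.$$

*Proof.* We first construct an instance $\hat L$ with coupling $\sigma_1I_D$, and then transfer it to $A$.

*Step 1: a bounded quadratic.* Let $\theta$ be the smallest of the four curvature bounds divided by twice the largest. For a constant $R$ chosen below, let $H$ be the radial function with $H(0)=0$ and
$$\nabla H(v)=\psi(v)v,\qquad\psi(v)=\beta\Big(\frac{\theta}{\sup|\beta'|}\log\frac{\|v\|}R\Big)\in[0,1].$$
Then $H(v)=\|v\|^2/2$ for $\|v\|\le R$, and $H$ is bounded in terms of $R$ and $\theta$. Its Hessian has eigenvalues $\psi$ and $\psi+v^T\nabla\psi$, so $-\theta I\preceq\nabla^2H\preceq I$.

*Step 2: the instance.* Split $x=(x_+,x_-)$ and $y=(y_+,y_-)$ according to $J$, omitting the minus block if $D_-=0$. Set
$$g_+=l_g,\quad g_-=m_g,\quad\kappa=c_1(\tau-\sigma_1),\quad f_\pm=\sigma_1^2/g_\pm-\kappa,$$
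and define
$$\hat f(x)=-f_+H(x_+)+f_-H(x_-)+\kappa b(x),\qquad\hat g(y)=g_+H(y_+)-g_-H(y_-).$$
The thresholds enter through the identities
$$\frac{\sigma_1^2}{g_+}=m_f-\frac{\tau_+^2-\sigma_1^2}{l_g},\qquad\frac{\sigma_1^2}{g_-}=l_f-\frac{\tau_-^2-\sigma_1^2}{m_g}.$$
For a small constant $c_1$, they give
$$0\le f_+\le m_f-\kappa C_b,\qquad0\le f_-\le l_f-\kappa C_b,\qquad\kappa C_b\le\tfrac12\min\{m_f,l_f\}.$$
By Step 1, $\hat f$ and $\hat g$ obey the curvature bounds of Assumption 1.

*Step 3: stationary points.* We have $\nabla\hat L=\mathcal H\,(x,y)+(\kappa\nabla b(x),0)$, where $\mathcal H$ acts on $(x_\pm,y_\pm)$ by
$$\begin{bmatrix}\mp f_\pm\psi(x_\pm)&\sigma_1\\ \sigma_1&\mp g_\pm\psi(y_\pm)\end{bmatrix}.$$
This matrix has bounded entries, and its determinant is at most $f_\pm g_\pm-\sigma_1^2=-\kappa g_\pm$. Its singular values are therefore at least $c_2\kappa$, with $c_2$ independent of $R$.

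Choose $R=(1+C_b)/c_2$. If $\|\nabla\hat L\|\le\kappa$, then $\|(x,y)\|\le R$, so every factor $\psi$ equals $1$. At such a point,
$$\nabla_{x_\pm}\hat L\pm\frac{\sigma_1}{g_\pm}\nabla_{y_\pm}\hat L=\kappa\big(\pm x_\pm+\nabla_{x_\pm}b(x)\big).$$
Hence $\|Jx+\nabla b(x)\|\le C\|\nabla\hat L\|/\kappa$.

*Step 4: transfer to $A$.* Use singular vector coordinates. Let $x',y'\in\mathbb R^D$ correspond to $D$ singular values in $[\sigma_0,\sigma_1]$, collected in a diagonal matrix $\Sigma$. Put $S=(\Sigma/\sigma_1)^{1/2}\preceq I$, choose a constant $\Lambda$ with $|\hat f|,|\hat g|\le\Lambda^2$, and define
$$\Pi x=\Lambda Sx',\qquad f(x)=\Lambda^{-2}\hat f(\Lambda Sx'),\qquad g(y)=\Lambda^{-2}\hat g(\Lambda Sy').$$
Assumption 1 holds. Moreover, $L$ equals $\Lambda^{-2}\hat L(\Lambda Sx',\Lambda Sy')$ plus a bilinear function of the other coordinates. Thus $\|\nabla L\|\ge\Lambda^{-1}\sqrt{\sigma_0/\sigma_1}\,\|\nabla\hat L\|$, and Step 3 completes the proof. ∎

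These instances have exact stationary points: apply Brouwer's theorem to the analogue of (8) in $(x',y')$, and set the other coordinates to zero.

### B. Proof of Theorem 1, Part 2

We need a hard family whose accuracy and derivative bounds do not depend on the dimension. The family in [8] does not have this property, so we construct one in the Appendix.

**Proposition 6.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. For each $d\ge C_0$ and $J=\operatorname{diag}(I_{5d},-I_{4d})$, there is a random $b\in\mathcal C^\infty(\mathbb R^{9d})$ with $|b|,\|\nabla b\|,\|\nabla^2b\|\le C_0$ such that any algorithm making at most $e^{c_0d}$ queries to $b$ and its derivatives outputs $z$ with $\|Jz+\nabla b(z)\|\le c_0$ with probability at most $1/2$.*

Let $k=k(C\varepsilon)$. At least $k/2$ singular values lie in one of the intervals
$$[\sigma_0,\sigma_1]=[C^2\varepsilon^2,\ \tau_-/2]\qquad\text{or}\qquad[\sigma_0,\sigma_1]=[\tau_-/2,\ \tau_--C\varepsilon].$$
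In either case, $\sqrt{\sigma_0}\,(\tau_--\sigma_1)\ge C\varepsilon\min\{\tau_-/2,\sqrt{\tau_-/2}\}$.

Apply Lemma 5 to Proposition 6 with $d=\lfloor k/18\rfloor$ and $\delta=c_0$. For large $C$, every $\varepsilon$-stationary point of $L$ yields a point $z$ with $\|Jz+\nabla b(z)\|\le c_0$. Each query to $L$ is answered by one query to $b$. Hence $Q(A,\varepsilon)>e^{c_0d}\ge e^{k/C}$. ∎

### C. Proof of Theorem 2, Part 3

We use the instance constructed by Carmon et al. to prove [13, Theorem 2]. For every integer $T\ge1$ and all sufficiently large $n$, it is $F(z)+\|z\|^2/10$, where $F\in\mathcal C^\infty(\mathbb R^n)$ is random, $|F|=O(T)$, and $\|\nabla^2F\|=O(1)$, with absolute constants. For any randomized algorithm, with probability at least $1/2$, each of its first $T$ query points satisfies $\|z/5+\nabla F(z)\|>1/2$.

Set $b(z)=5F(\sqrt Tz)/T$. Its values and Hessian are bounded by an absolute constant, and hence so is its gradient. With probability at least $1/2$, an algorithm making $T-1$ queries outputs a point with $\|z+\nabla b(z)\|>T^{-1/2}$.

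Apply Lemma 5 with $J=I_n$, $\sigma_0=\sigma$, $\sigma_1=\max\{\sigma,\tau_+/2\}$, and $\delta=T^{-1/2}$. This gives $Q(\sigma I_n,\varepsilon)\ge T$ whenever $\varepsilon\le cT^{-1/2}$. ∎

## V. CONCLUSION

For weakly convex-weakly concave problems with bilinear coupling, the change of variable of [1] reaches the boundary of polynomial query complexity. Hardness is caused precisely by singular values that are too large to neglect and too small to restore concavity or convexity. Two quantitative gaps remain. Inside the window, our bounds on the exponent differ by a factor of order $\varepsilon^{-2}$. At $\sigma=\tau_-$, we have not shown that the exponent $5/2$ is optimal.

## APPENDIX

This appendix proves Proposition 6. All constants are absolute, and $r=1/100$.

We first build a map whose approximate fixed points lie at the end of a hidden path, following the idea of [14] and its Euclidean version in [15]. We then turn the map into a gradient. The idea of using the hard map twice, once inside a term $\eta^T(\xi-\Psi(\xi))$ accompanied by multiples of $\|\eta\|^2$ of both signs, comes from [7], [8]. Here the multiple varies periodically with the state, so four such terms suffice in place of polynomially many.

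### A. The Hidden Path

Let $v_1,\dots,v_K\in\mathbb R^d$ be unit vectors with
$$|v_i^Tv_j|\le r\quad(i\ne j).\tag{9}$$
Put $v_i=0$ for $i\le0$, and let $S_j=[v_j,v_{j+1}]$ for $0\le j\le K-2$. Taking inner products with $v_j+v_{j+1}$ shows that
$$\operatorname{dist}\big(S_j,\operatorname{conv}\{v_i:i\le j-1\}\big)\ge\frac{1-3r}{\sqrt{2+2r}}>\frac12\qquad(j\ge1).\tag{10}$$
Call $p\in\mathbb R^d$ *terminal* if $\operatorname{dist}(p,S_{K-2})<5r$.

For $l\in\{-1,0,1,2\}$, let
$$\beta_{j,l}(p)=\beta\big(\operatorname{dist}(p,S_j)/r+l-3\big),$$
and set $\beta_{j,l}=0$ when $S_j$ is undefined. This function equals $1$ within distance $(3-l)r$ of $S_j$. It vanishes exactly at distances of at least $(4-l)r$. Define
$$q_i=1-\prod_{l=-1}^2(1-\beta_{i-l,l}),\qquad a_i=q_i(1-q_{i+1}),\qquad\Psi=\sum_{i=-1}^Ka_iv_i,$$
and let $\mathcal I(p)=\{i:a_i(p)>0\}$.

**Lemma 7.** *For every $p$, the set $\mathcal I(p)$ lies in a pair of consecutive integers, and $\sum_ia_i(p)\le1$. If $p$ is not terminal, then one of the following holds:*

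(a) *$\sum_ia_i(p)=1$ and $\operatorname{dist}(p,\operatorname{conv}\{v_i:i\in\mathcal I(p)\})\ge2r$;*

(b) *$\operatorname{dist}(p,\operatorname{conv}(\{0\}\cup\{v_i:i\in\mathcal I(p)\}))\ge2r$.*

*In either case, $\|p-\Psi(p)\|\ge2r$.*

*Proof.* If all $q_i(p)$ vanish, then $\mathcal I(p)$ is empty and $\|p\|\ge5r$, so (b) holds. Otherwise, let $i$ be the largest index with $q_i(p)>0$. Choose $j,l$ with $j+l=i$ and $\beta_{j,l}(p)>0$. By (10), only $S_{j-1},S_j,S_{j+1}$ can be within $5r$ of $p$. Hence $q_{i'}(p)=0$ for $i'<j-2$.

Suppose $l\ge0$. Then $\beta_{j,l'}(p)=1$ for $-1\le l'<l$, so $q_{j-1}=\dots=q_{i-1}=1$ at $p$. The only weights that can be nonzero are $a_{i-1}=1-q_i$ and $a_i=q_i$. If $p$ is not terminal, then $i\le K-1$. For $i\ge1$, the equality $q_{i+1}=0$ gives $\operatorname{dist}(p,S_{i-1})\ge2r$. For $i=0$, it gives $\|p\|\ge3r$, while $v_{-1}=v_0=0$. Thus (a) holds.

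Suppose $l=-1$. Then $\mathcal I(p)\subseteq\{j-2,j-1\}$, and the weights sum to at most $(1-q_{j-1})+q_{j-1}=1$. For $j\ge1$, (b) follows from (10). For $j=0$, the convex hull is $\{0\}$, and $q_0=0$ gives $\|p\|\ge4r$. ∎

Each $\beta_{j,l}$ is a fixed $\mathcal C^\infty$ function of $\operatorname{dist}(\cdot,S_j)^2$, which is $2$-smooth. At any point, at most two weights have a nonzero value or gradient. Consequently, the $a_i$ and $\Psi$ have bounded Lipschitz derivatives, with absolute constants. They vanish for $\|p\|\ge2$, and $\|\Psi\|\le1$.

### B. A Periodic Function That Pushes One Way

Choose $\mathcal C^\infty$ functions as follows.

- The radial function $\chi:\mathbb R^d\to[0,1]$ equals $1$ for $\|\eta\|\le1/2$ and $0$ for $\|\eta\|\ge1$.
- The radially nondecreasing function $\omega$ equals $\|\eta\|^2/2$ for $\|\eta\|\le1$ and is constant for $\|\eta\|\ge2$.
- The function $\theta_1:[0,1]\to[0,1]$ vanishes near $0$ and equals $1$ on $[1/4,1]$.
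- The function $\theta_2:[0,1]\to[0,1]$ vanishes on $[0,1/4]$ and equals $1$ on $[1/2,1]$.
- The $4$-periodic function $s:\mathbb R\to[0,1]$ equals $1$ on $[-1.2,1.2]$ and $0$ on $[1.6,2.4]$.
- Given $\Gamma\ge2$, the $4$-periodic function $\varphi$ equals $t$ on $[-1,1]$, is nondecreasing on $[-1.6,1.6]$, and equals $\pm\Gamma$ on $\pm[1.2,1.6]$.

Only $\varphi$ depends on $\Gamma$. By construction, $s>0$ implies $\varphi'\ge0$, and $s'\ne0$ implies $|\varphi|=\Gamma$. Define
$$P(a,t,\xi,\eta)=\theta_1(a)\varphi(t)\omega(\eta)-\theta_2(a)s(t)\chi(\eta)\,\eta^T\Psi(\xi).$$
Although $P$ is periodic in $t$, its $t$-derivative is almost nonnegative whenever $(\xi,\eta)$ is nearly stationary and $\xi$ is not terminal.

**Lemma 8.** *There is a constant $C_1$ such that, for each $\Gamma\ge2$, some $\varepsilon_\Gamma\in(0,r]$ depending only on $\Gamma$ has the following property. If $\xi$ is not terminal and $\|\nabla_{\xi,\eta}(\xi^T\eta+P)\|\le\varepsilon_\Gamma$, then*
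$$|\partial_aP|\le C_1,\qquad\partial_tP\ge-C_1/\Gamma.$$
*If also $a\ge1/2$ and $t\in[-1,1]+4\mathbb Z$, then $\partial_tP\ge r^2/2$.*

*Proof.* The gradients in $\xi$ and $\eta$ are, respectively,
$$\eta-\theta_2s\chi\,D\Psi(\xi)^T\eta,\qquad\xi-\theta_2s\,\nabla_\eta\big(\chi\,\eta^T\Psi(\xi)\big)+\theta_1\varphi\nabla\omega.\tag{11}$$

If $\theta_2s=0$, the first expression gives $\|\eta\|\le\varepsilon_\Gamma$. Then $|\partial_aP|,|\partial_tP|\le1/\Gamma$ for small enough $\varepsilon_\Gamma$.

If $\theta_2s>0$, then $\theta_1=1$, $\theta_1'=0$, and $\varphi'\ge0$. Hence $|\partial_aP|\le\sup|\theta_2'|$, and
$$\partial_tP=\varphi'\omega-\theta_2s'\chi\,\eta^T\Psi(\xi).$$
The first term is nonnegative. The second vanishes unless $|\varphi|=\Gamma$, $\|\eta\|\le1$, and $\|\xi\|\le2$. In that case $\nabla\omega=\eta$, and the second expression in (11) gives $\Gamma\|\eta\|=O(1)$. This proves $\partial_tP\ge-C_1/\Gamma$.

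Under the additional hypotheses, $\theta_1=\theta_2=s=1$, $|\varphi|\le1$, and $\partial_tP=\omega(\eta)$. If $\|\eta\|<r$, the second expression in (11) equals $\xi-\Psi(\xi)+\varphi\eta$. By Lemma 7 its norm exceeds $r$, a contradiction. Thus $\omega(\eta)\ge r^2/2$. ∎

### C. The Hard Function

Let $z\in\mathbb R^{9d}$ consist of a point $p$ and four pairs $(\xi_{\pi e},\eta_{\pi e})$, with $\pi,e\in\{0,1\}$. Call $p$ and the four $\xi_{\pi e}$ the *probes* of $z$. Writing $[i]$ for the parity of $i$, define
$$h_K(z)=\frac M2\|p\|^2+\sum_{\pi,e}\xi_{\pi e}^T\eta_{\pi e}+\sum_{i=-1}^K\sum_{e=0}^1P\Big(a_i(p),\ \frac\Gamma2\|p-v_i\|^2+2e,\ \xi_{[i]e},\ \eta_{[i]e}\Big).\tag{12}$$

**Lemma 9.** *There are absolute constants $M$ and $\Gamma$ such that $\|\nabla h_K(z)\|>\varepsilon_\Gamma$ whenever no probe of $z$ is terminal.*

*Proof.* Suppose $\|\nabla h_K(z)\|\le\varepsilon_\Gamma$. The terms with $i\notin\mathcal I(p)$ vanish near $z$. By Lemma 7, each pair $(\xi_{\pi e},\eta_{\pi e})$ occurs in at most one remaining copy of $P$. Lemma 8 therefore applies to every such copy.

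For $i\in\mathcal I(p)$, put $\nu_i=2C_1+\Gamma\sum_e\partial_tP$, where the sum is over the two copies with index $i$. Then $\nu_i\ge0$. One of their two phases lies in $[-1,1]+4\mathbb Z$, so $\nu_i\ge\Gamma r^2/2$ whenever $a_i(p)\ge1/2$. Differentiating (12) gives
$$\nabla_ph_K=Mp+\sum_{i\in\mathcal I(p)}\nu_i(p-v_i)+E.$$
Here $E$ collects the terms $\partial_aP\,\nabla a_i$ and $-2C_1(p-v_i)$. Since $\|p\|\le2$ when $\mathcal I(p)$ is nonempty, $\|E\|\le C_2$ for a constant independent of $M$ and $\Gamma$.

In case (b) of Lemma 7, $\|\nabla_ph_K\|\ge2rM-C_2$. In case (a), some weight is at least $1/2$, so $\|\nabla_ph_K\|\ge\Gamma r^3-2M-C_2$. Choose
$$M=\frac{C_2+1}{2r},\qquad\Gamma=\frac{2M+C_2+1}{r^3}.$$
Both cases then give $\|\nabla_ph_K\|\ge1$, a contradiction. ∎

At most four copies of $P$ are active at any point. The nonquadratic part of $h_K$ is therefore bounded and has a bounded Lipschitz gradient, with absolute constants.

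Convolve this part with a $\mathcal C^\infty$ probability density supported in a ball of small absolute radius, at most $r$, and call the resulting function $\tilde h_K$. The bounds are preserved, and the gradient changes by at most $\varepsilon_\Gamma/2$. All derivatives of $\tilde h_K$ at $z$ are determined by $h_K$ within distance $r$ of $z$. A fixed linear change of variable, with absolutely bounded norm and inverse, brings $\tilde h_K$ to the form $\frac12z^TJz+b(z)$.

### D. Proof of Proposition 6

By Lemma 9, it remains to show that a terminal probe is hard to find. Consider an algorithm making $N$ queries, and count its output as query $N+1$. Extend it arbitrarily to all possible transcripts. Let $K=2N+3$, and draw $v_1,\dots,v_K$ independently and uniformly from the unit sphere.

Define a *simulated run* in which query $t$ is answered using $\tilde h_{2t}$, the function built from $v_1,\dots,v_{2t}$ only. The formulas make sense even if (9) fails. In this run, query $t$ depends only on the algorithm's random choices and on $v_1,\dots,v_{2t-2}$.

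Let $\mathcal E$ be the event that (9) holds and that, for every $t\le N+1$, each probe $w$ of simulated query $t$ with $\|w\|\le2$ satisfies $w^Tv_j<1/3$ for all $j\ge2t-1$. A uniform unit vector has inner product at least $a\ge0$ with a fixed unit vector with probability at most $e^{-da^2/2}$. A union bound gives
$$\Pr(\mathcal E^c)\le6K^2e^{-dr^2/2}.$$
This is at most $1/10$ if $N\le e^{c_0d}$, with $c_0$ small and $d$ large.

Assume $\mathcal E$. A point $w$ within $6r$ of $S_j$, with $j\ge1$, has $\|w\|\le2$ and
$$w^T(v_j+v_{j+1})\ge1-13r>2/3.$$
So every probe of query $t$ is farther than $6r$ from all $S_j$ with $j\ge2t-1$. It follows that $h_K=h_{2t}$ within distance $r$ of that query. By induction, the true run on $\tilde h_K$ coincides with the simulated run. Since $K-2=2(N+1)-1$, the output has no terminal probe, and $\|\nabla\tilde h_K\|>\varepsilon_\Gamma/2$ there.

Finally, take $N=\lfloor e^{c_0d}\rfloor$ and condition the vectors on (9). The success probability is then at most $(1/10)/(9/10)<1/2$. Choosing $c_0$ small enough to account also for $\varepsilon_\Gamma/2$ and the linear change of variable proves the proposition. ∎
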